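# The Zeno regime of open quantum systems with one random decay channel

Claude

*Autonomous unpublished manuscript*

### Universal steady-state condensation and the spectral gap

## Abstract

We study Lindblad Liouvillians on $\mathbb C^N$ with a single complex Ginibre jump operator of strength $\gamma$ and an arbitrary Hamiltonian of unit energy variance and norm at most $\gamma^{1/4}$. For $1\ll\gamma\ll N^{3/2}$, we prove that the steady-state condenses on a set of order $N\gamma^{-2/3}$ states, with a limit shape that does not depend on the Hamiltonian. Its purity is asymptotic to a universal constant times $\gamma^{2/3}/N$, and its jump rate is asymptotic to an explicit constant times $\gamma^{1/3}$. The spectral gap lies asymptotically between $1$ and $3/2$ times $(4/\gamma)^{1/3}$. When $\gamma/N^{3/2}$ has a finite positive limit, the rescaled slow spectrum and the steady-state eigenvalues converge in law to limits built from the Bessel process and an infinite GUE matrix. The proofs compare the Liouvillian with one in which every jump resets the state.

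**Keywords:** open quantum system, Lindblad equation, quantum Zeno effect, random matrix theory, universality.

## 1 Introduction

### 1.1 Background and motivation

Random Liouvillians are used to find the features of an open quantum system that survive when microscopic details are forgotten. With two or more random decay channels, numerical studies find that the gap grows with the dissipation strength and that the steady-state stays spread over a finite fraction of the Hilbert space [1, 2]. A single channel behaves differently. Strong dissipation then slows relaxation down, and the purity climbs from order $1/N$ to order one. Sá documents this in Section 4.4 of [1] and lists its explanation among the open problems.

The difficulty is that the jump operator has no kernel, yet its singular values reach down to order $1/N$. There is no fixed dark subspace around which to expand. Instead, the Hamiltonian decides which states are slow. The $m$ most weakly damped states decay at rates up to about $\gamma(m/N)^2$, while the Hamiltonian mixes them at a rate of about $\sqrt{m/N}$. These rates balance when $m\approx N\gamma^{-2/3}$. We show that this subspace carries the steady-state and the slow spectrum, and that it sees the Hamiltonian only through its variance.

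### 1.2 Objectives and results

Consider the Liouvillian

$$\mathcal L[X]=-i[H,X]+\gamma\Big(WXW^\dagger-\tfrac12\{W^\dagger W,X\}\Big).\tag{1.1}$$

The $N\times N$ matrix $W$ has independent centered complex Gaussian entries of variance $1/N$. The Hamiltonian $H$ is any deterministic Hermitian matrix. We choose the origin and unit of energy so that $\operatorname{Tr}H=0$ and $\operatorname{Tr}H^2=N$, and we assume that, as $N\to\infty$,

$$\gamma\to\infty,\qquad \|H\|\le\gamma^{1/4}.\tag{1.2}$$

By conditioning, this covers a GUE Hamiltonian independent of $W$. It also covers spin chains with bounded short-range interactions and extensive energy variance, once $\gamma\ge C(\log N)^2$.

The natural rate and the effective dimension are

$$\varepsilon=(2/\gamma)^{1/3},\qquad n=N\varepsilon^2 .$$

Let $\Delta$ be the smallest value of $-\operatorname{Re}\lambda$ over the nonzero eigenvalues of $\mathcal L$. Let $\rho$ be the steady-state, with eigenvalues $p_1\ge p_2\ge\dots$ padded by zeros. Let $J=\gamma\operatorname{Tr}(W\rho W^\dagger)$ be its jump rate.

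**Theorem 1 (Zeno regime).** *Assume (1.2) and $n\to\infty$, that is, $\gamma\ll N^{3/2}$. With probability tending to one, zero is a simple eigenvalue of $\mathcal L$. The following limits hold in probability.*

*(a) There is a nonincreasing probability density $f\in L^2(0,\infty)$, independent of $H$ and of the sequence $\gamma$, such that $x\mapsto n\,p_{\lceil nx\rceil}$ converges to $f$ in $L^1$ and in $L^2$. In particular,*

$$\operatorname{Tr}\rho^2=(1+o(1))\,\frac{(\gamma/2)^{2/3}}{N}\int_0^\infty f^2 .$$

*(b) With $\mathrm B$ the Euler beta function,*

$$J=(1+o(1))\,\frac{(\gamma/2)^{1/3}}{I},\qquad I=\frac{3}{40\pi}\Big[\mathrm B\big(\tfrac34,\tfrac13\big)+5\,\mathrm B\big(\tfrac14,\tfrac13\big)\Big]\approx0.840 .$$

*(c) The gap satisfies*

$$1-o(1)\le\frac{\Delta}{(4/\gamma)^{1/3}}\le\frac32+o(1).$$

*The same statements hold if $W$ is replaced by its traceless part.*

In the notation of [1], $\gamma=g_{\rm eff}^2$. Part (c) proves the law $\Delta\asymp g_{\rm eff}^{-2/3}$ throughout $1\ll g_{\rm eff}\ll N^{3/4}$. Part (a) shows that the purity grows as $g_{\rm eff}^{4/3}$ in this window. This corrects the exponent $8/5$ of [1, Table 4.1], which was obtained by matching a single power law across $N^{-1/2}\ll g_{\rm eff}\ll N^{3/4}$.

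To describe the end of the window, we need one definition. For $m\times m$ matrices $D\ge0$ and $H=H^\dagger$, put $A=D+iH$. The *reset Liouvillian* of $(D,H)$ is

$$X\mapsto-AX-XA^\dagger+\frac{2\operatorname{Tr}(DX)}{m}\,\mathbb 1 .\tag{1.3}$$

Each of its jumps leaves the system maximally mixed.

Let $\xi_1<\xi_2<\dots$ be the Bessel process, the limit of $N^2$ times the smallest eigenvalues of $W^\dagger W$. Let $G^\infty$ be an independent infinite GUE matrix with entries of unit variance. For $\nu>0$, let $\mathcal L^{(K)}_\nu$ be the reset Liouvillian of $\big(\operatorname{diag}(\xi_j/\nu^2),\,G^\infty/\sqrt\nu\big)$, restricted to the indices with $\xi_j\le\nu^2K^2$. Throughout, $K$ runs through powers of two.

**Theorem 2 (Crossover).** *As $K\to\infty$, the spectrum of $\mathcal L_\nu^{(K)}$ converges vaguely, with multiplicities, and its steady-state converges in trace norm, both in probability. Call the limits $\sigma_\nu$ and $\rho_\nu$.*

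*Assume (1.2) and $n\to\nu\in(0,\infty)$. Then zero is a simple eigenvalue of $\mathcal L$ with probability tending to one, and the following converge in law:*

- *the spectrum of $\mathcal L/\varepsilon$, vaguely, to $\sigma_\nu$;*
- *$\Delta/\varepsilon$, to the gap of $\sigma_\nu$, which is almost surely positive and finite;*
- *the sequence $(p_j)$, in $\ell^1$, to the eigenvalues of $\rho_\nu$.*

Thus the purity becomes of order one at $g_{\rm eff}\asymp N^{3/4}$, as observed in [1].

### 1.3 Outline

Section 2 reviews earlier work and states the results we quote. Section 3 gives a deterministic comparison with reset Liouvillians, and Section 4 verifies its hypotheses. Section 5 solves the limiting reset model and proves Theorem 1. Section 6 proves Theorem 2, and we conclude in Section 7.

## 2 State of the art and methods

### 2.1 Random Liouvillians and the Zeno effect

Random Liouvillians were introduced in [2–5], and [6] is a recent review. The closest work is that of Can [3]. He showed that, to leading order at fixed $\gamma$, the trace moments of (1.1) with a GUE Hamiltonian are those of the no-jump evolution. The resonances of that evolution had been computed in scattering theory [7], and a rigorous treatment of the corresponding free model is in [8].

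From this Can extracted the rate $\gamma^{-1/3}$ and conjectured that the gap follows it. As he noted, trace moments cannot exclude isolated slower eigenvalues, which do occur for Hermitian jump operators [4]. They also say nothing about the steady-state. Theorem 1 excludes such eigenvalues and describes the steady-state, for general $H$ and with $\gamma$ growing with $N$.

General strong-coupling theorems such as [9] keep the dissipator fixed and use its spectral gap, so they do not apply in our limit. Our physical picture, long trapping periods separated by memoryless returns, is borrowed from the theory of subrecoil laser cooling [10]. The comparison in Section 3 adapts the corrector method of homogenization. Fock-space computations of resolvents, as in Section 5, go back to work such as [11].

### 2.2 Results used without proof

Besides textbook matrix analysis and Gaussian estimates, we use the following.

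1. For independent Haar unitaries $V_1,V_2$, the map $Z\mapsto\frac14\sum_a(V_aZV_a^\dagger+V_a^\dagger ZV_a)$ on traceless matrices has Hilbert–Schmidt operator norm tending to $\sqrt3/2$ in probability [12].
2. A family of matrices *converges strongly* if the normalized traces and the norms of all its $*$-polynomials converge. If an independent Haar unitary is adjoined to such a family, the enlarged family converges strongly, and the new element is free in the limit [13].
3. The eigenvalues $x_1\le\dots\le x_N$ of $W^\dagger W$ form a determinantal projection process, and $(N^2x_j)_j$ converges in finite-dimensional distributions to $(\xi_j)_j$ [14].
4. A standard complex Gaussian $N'\times m$ matrix, $N'\ge m$, has the singular values of a bidiagonal matrix with independent entries. These are $\chi_{2(N'-j+1)}/\sqrt2$ on the diagonal and $\chi_{2(m-j)}/\sqrt2$ next to it [15].

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

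## 3 Reduction to a reset Liouvillian

This section is deterministic. Let $D\ge0$ be diagonal, let $H$ be any Hermitian matrix, and put $A=D+iH$. Write $Z=\langle Z\rangle\mathbb 1+Z^\perp$ with $\langle Z\rangle=\operatorname{Tr}Z/N$. We consider

$$\mathcal LX=-AX-XA^\dagger+\mathcal T\big(2D^{1/2}XD^{1/2}\big),$$

where either $\mathcal TZ=UZU^\dagger$ with $U$ unitary, or $\mathcal TZ=\langle Z\rangle\mathbb 1$. The first choice gives (1.1) by polar decomposition. The second gives (1.3).

### 3.1 A weighted representation

Put $\Lambda=\mathbb 1+D$ and $k=\operatorname{Tr}\Lambda^{-1}$. To each $X$ we associate $Z=2\Lambda^{1/2}X\Lambda^{1/2}$, and we define two Hilbert norms,

$$\|X\|_\sharp^2=\sum_{j,l}\frac{|Z_{jl}|^2}{\Lambda_j+\Lambda_l},\qquad \|Z\|_\flat^2=\|Z^\perp\|_2^2+k|\langle Z\rangle|^2 .$$

They satisfy

$$\|X\|_2\le\|X\|_\sharp\le\|Z\|_\flat,\qquad\|X\|_1\le\sqrt k\,\|X\|_\sharp .\tag{3.1}$$

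For the last bound, note that the weight of $|X_{jl}|^2$ is at least $2\min(\Lambda_j,\Lambda_l)$. Split $X$ according to which of the two is smaller, and factor $\Lambda^{-1/2}$ out on that side.

Put $\hat H=\Lambda^{-1/2}H\Lambda^{-1/2}$ and $b(H)=\|\hat H\|+k^{-1/2}\|\hat H\|_2$. Define

$$(\mathcal SZ)_{jl}=\frac{2\sqrt{\Lambda_j\Lambda_l}}{\Lambda_j+\Lambda_l}Z_{jl},\qquad(\mathcal CZ)_{jl}=\sqrt{(1-\Lambda_j^{-1})(1-\Lambda_l^{-1})}\,Z_{jl},$$

$$(\mathcal K_HZ)_{jl}=\frac{\Lambda_j(\hat HZ)_{jl}-\Lambda_l(Z\hat H)_{jl}}{\Lambda_j+\Lambda_l}.$$

Direct substitution gives

$$\mathcal S(2-\mathcal L)X=\mathcal BZ,\qquad\mathcal B=1-\mathcal{STC}+i\mathcal K_H,\qquad\langle X',Y\rangle_\sharp=\langle Z',\mathcal SY\rangle ,\tag{3.2}$$

where the last bracket is the Hilbert–Schmidt product. Moreover,

$$\operatorname{Tr}\mathcal K_HZ=0,\qquad\|\mathcal K_HZ\|_2\le\|\hat HZ\|_2+\|Z\hat H\|_2,\qquad\|\mathcal K_H\mathbb 1\|_2\le\|\hat H\|_2 .\tag{3.3}$$

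We assume the *mixing inequality*

$$\|Z^\perp\|_2\le\kappa\big(\|Z-\mathcal SZ\|_2+\|Z-\mathcal TZ\|_2\big)\quad\text{for all }Z,\tag{3.4}$$

with $\kappa\ge1$. It is automatic for a reset Liouvillian. In this section, constants depend only on $\kappa$ unless stated otherwise, and $b_0=b_0(\kappa)>0$ is sufficiently small.

**Lemma 3.** *If $b(H)\le2b_0$, then*

$$\operatorname{Re}\langle Z,\mathcal BZ\rangle\ge c\|Z\|_\flat^2,\qquad|\langle Z',\mathcal BZ\rangle|\le C\|Z'\|_\flat\|Z\|_\flat .$$

*In particular, every eigenvalue of $\mathcal L$ satisfies $|2-\lambda|\le C(2-\operatorname{Re}\lambda)$.*

*Proof.* Let $e=\operatorname{Re}\langle Z,(1-\mathcal{STC})Z\rangle$. Since $\mathcal S$ is self-adjoint and $\mathcal T$ is a contraction,

$$2e\ge\big(\|Z\|_2^2-\|\mathcal SZ\|_2^2\big)+\big(\|Z\|_2^2-\|\mathcal CZ\|_2^2\big)+\|\mathcal SZ-\mathcal{TC}Z\|_2^2 .$$

As $0\le\mathcal S,\mathcal C\le1$, each of $Z-\mathcal SZ$, $Z-\mathcal CZ$ and $\mathcal SZ-\mathcal{TC}Z$ has norm at most $\sqrt{2e}$. Hence $\|Z-\mathcal TZ\|_2\le3\sqrt{2e}$, and (3.4) gives $\|Z^\perp\|_2^2\le Ce$. The second bracket is at least

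$$\sum_j\Lambda_j^{-1}|Z_{jj}|^2\ge\tfrac12k|\langle Z\rangle|^2-\|Z^\perp\|_2^2 .$$

Thus $e\ge c\|Z\|_\flat^2$.

The form of $1-\mathcal{STC}$ is bounded in $\|\cdot\|_\flat$. Indeed, this map sends $\mathbb 1$ to $\mathcal{ST}\Lambda^{-1}$, its adjoint sends $\mathbb 1$ to $\Lambda^{-1}$, and $\|\Lambda^{-1}\|_2\le\sqrt k$. Finally, (3.3) bounds the form of $\mathcal K_H$ by $2b(H)\|Z'\|_\flat\|Z\|_\flat$. The last claim follows from (3.2). ∎

Two consequences will be used. First,

$$\mathcal BZ=\Xi\quad\Longrightarrow\quad\|Z\|_\flat\le C\big(\|\Xi\|_2+k^{-1/2}|\operatorname{Tr}\Xi|\big),\tag{3.5}$$

and $\|Z\|_\flat\le C\|Y\|_\sharp$ when $\Xi=\mathcal SY$. Second, the same proof with $\mathcal C$ omitted gives $\operatorname{Re}(1-\mathcal{ST})\ge c$ on traceless matrices.

### 3.2 Comparison of resolvents

Let $P$ be a diagonal projection of rank $m$, and put $P^\perp=\mathbb 1-P$. Write $H=H_P+H'$, where $H_P=PH_PP$ is Hermitian. Let $\mathcal L_P$ be the reset Liouvillian of $(D_P,H_P)$ on the range of $P$, where $D_P=PD$, and put $A_P=D_P+iH_P$.

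The error parameter is $\delta=\delta_1+\delta_2$, where

$$\delta_1=b(H')+\|P^\perp\Lambda^{-1}\|^{1/2}+\big(k^{-1}\operatorname{Tr}P^\perp\Lambda^{-1}\big)^{1/2},$$

$$\delta_2=\sup_E\big(\|P\Phi_E\|_2+\|\Phi_EP\|_2\big),\qquad\Phi_E=(1-\mathcal{ST})^{-1}\mathcal{ST}E .$$

The supremum is over traceless $E=PEP$ with $\|E\|_2=1$, and the inverse is taken on traceless matrices. Thus $\delta_2$ measures how much information returns to the slow subspace after leaving it.

**Proposition 4.** *Suppose $b(H)+\delta_1\le b_0$. For any $Y$, let $X=(2-\mathcal L)^{-1}Y$ and $X_P=(2-\mathcal L_P)^{-1}PYP$, and put $y=2\operatorname{Tr}(DX_P)/m$. Then $\sqrt k\,|y|\le C\|Y\|_\sharp$ and*

$$\|X-X_P\|_\sharp+\sqrt k\,\Big|\frac{2\operatorname{Tr}(DX)}N-y\Big|\le C\delta\|Y\|_\sharp .$$

*Proof.* Take $\|Y\|_\sharp=1$. Trace preservation gives $2\operatorname{Tr}(DX)/N=\langle Z\rangle-\operatorname{Tr}Y/N$.

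Suppose first that $PYP=0$. Then $|\langle X',Y\rangle_\sharp|\le\delta_1\|Z'\|_\flat$ for all $X'$, so $\|Z\|_\flat\le C\delta_1$ by Lemma 3. Also $|\operatorname{Tr}Y|\le\delta_1\sqrt k$ and $k\le N$. This proves the claim in that case, so we may assume $Y=PYP$.

The matrix $Z_P$ associated with $X_P$ satisfies

$$(1+i\mathcal K_{H_P})Z_P=\mathcal SY+yP,\qquad\operatorname{Tr}\mathcal CZ_P=my,\qquad\operatorname{Tr}(Z_P-yP)=\operatorname{Tr}Y .$$

Apply Lemma 3 to $\mathcal L_P$, whose parameter $k_P=\operatorname{Tr}P\Lambda^{-1}$ satisfies $3k/4\le k_P\le m$. Since $|\operatorname{Tr}Y|\le\sqrt{k_P}$, we obtain

$$\sqrt k\,|y|+\|Z_P-yP\|_2\le C .$$

Hence $E=\mathcal CZ_P-yP=\mathcal C(Z_P-yP)-yP\Lambda^{-1}$ is traceless and has bounded norm. Put $\Phi=\Phi_E$ and

$$Z_0=Z_P+yP^\perp,\qquad Z_1=Z_0+\Phi .$$

We have $(1+i\mathcal K_{H_P})Z_0=\mathcal SY+y\mathbb 1$ and $\mathcal CZ_0=y\mathbb 1+E-yP^\perp\Lambda^{-1}$. Therefore

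$$\mathcal BZ_1-\mathcal SY=i\mathcal K_{H'}Z_0+y\,\mathcal{ST}(P^\perp\Lambda^{-1})+\mathcal{ST}(1-\mathcal C)\Phi+i\mathcal K_H\Phi .\tag{3.6}$$

The first two terms have Hilbert–Schmidt norm $O(\delta_1)$, by (3.3) and $Z_0=y\mathbb 1+(Z_P-yP)$. For the other two, use $\|\Phi\|_2\le C$ and

$$\|\Lambda^{-1/2}\Phi\|_2+\|\Phi\Lambda^{-1/2}\|_2+\|\hat H\Phi\|_2+\|\Phi\hat H\|_2\le C\delta .$$

The multiplier $1-\mathcal C$ is at most $\Lambda_j^{-1}+\Lambda_l^{-1}$, so both terms are $O(\delta)$. The trace of (3.6) equals $y\operatorname{Tr}P^\perp\Lambda^{-1}+\operatorname{Tr}\Lambda^{-1}\Phi=O(\delta\sqrt k)$.

By (3.5), $\|Z-Z_1\|_\flat\le C\delta$. The difference $Z_1-Z_P=yP^\perp+\Phi$ corresponds to a matrix of $\sharp$-norm $O(\delta)$. Finally, $\langle Z_1\rangle=y+\operatorname{Tr}Y/N$. Both estimates follow. ∎

### 3.3 Steady-state and spectral gap

On the range of $P$, define

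$$R_\lambda Y=\int_0^\infty e^{-\lambda t}e^{-tA_P}Ye^{-tA_P^\dagger}\,dt,\qquad F_P(\lambda)=\operatorname{Tr}R_\lambda P,\qquad\rho_P=\frac{R_0P}{F_P(0)} .$$

**Proposition 5.** *Given $a,B>0$ and $0<\theta<a/2$, there are $C_a,C',\delta_0>0$, depending only on these numbers and $\kappa$, with the following property. Suppose that*

- *$b(H)+\delta_1\le b_0$ and $\delta\le\delta_0$;*
- *$\|e^{-tA_P}\|\le Be^{-at/2}$ for $t\ge0$;*
- *$F_P$ has no zero in $\mathcal O=\{\operatorname{Re}\lambda>-a,\ |\lambda|<C_a\}$.*

*Then zero is a simple eigenvalue of $\mathcal L$, the gap is at least $a-\theta$, and*

$$\|\rho-\rho_P\|_1+\sqrt k\,\|\rho-\rho_P\|_2+k\Big|\frac{2\operatorname{Tr}(D\rho)}N-\frac1{F_P(0)}\Big|\le C'\delta .$$

*Proof.* By Lemma 3, we can choose $C_a>2+2a$ so that all eigenvalues with real part at least $-a$ lie in $|\lambda|\le C_a/2$.

The equation $X=R_2Y$ reads $(1+i\mathcal K_{H_P})Z=\mathcal SY$. By (3.3), $\|R_2Y\|_\sharp\le2\|Y\|_2$. For $Y=P$, the solution satisfies $\|Z-P\|_2\le2b_0\sqrt k$. Hence $\|R_2P\|_\sharp\le C\sqrt k$ and $F_P(2)=\frac12\operatorname{Tr}\Lambda^{-1}Z\ge k/4$.

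The decay hypothesis bounds $R_\lambda$ in the Hilbert–Schmidt operator norm on compact subsets of $\mathcal O$. There, the resolvent identity gives

$$\|R_\lambda\|_\sharp\le C',\qquad\|R_\lambda P\|_\sharp\le C'\sqrt k,\qquad|F_P(\lambda)|\le C'k .$$

The admissible functions $F_P/k$ are thus a normal, zero-free family, bounded below at $\lambda=2$. By Hurwitz's theorem, they are uniformly bounded below on compact subsets of $\mathcal O$.

Solving (1.3), with the flux fixed by trace preservation, gives

$$(\lambda-\mathcal L_P)^{-1}Y=R_\lambda Y+\frac{\lambda^{-1}\operatorname{Tr}Y-\operatorname{Tr}R_\lambda Y}{F_P(\lambda)}\,R_\lambda P .$$

The only pole in $\mathcal O$ is at zero, with residue $Y\mapsto\rho_P\operatorname{Tr}Y$. By (3.1), the resolvent is bounded in the $\sharp$-norm on

$$\{\operatorname{Re}\lambda\ge-a+\theta,\ \theta\le|\lambda|\le C_a/2\}.$$

Now $(\lambda-\mathcal L)^{-1}=\mathbf R\,(1+(\lambda-2)\mathbf R)^{-1}$ with $\mathbf R=(2-\mathcal L)^{-1}$. Proposition 4 and a Neumann series show that it exists on this set and is within $C'\delta$ of the compressed resolvent.

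The Riesz projections for the circle $|\lambda|=\theta$ are therefore within $C'\delta$ of each other. So that of $\mathcal L$ has rank one and equals $Y\mapsto\rho\operatorname{Tr}Y$. Applying both projections to $\rho_P$ gives $\|\rho-\rho_P\|_\sharp\le C'\delta/\sqrt k$, and (3.1) gives the first two bounds. For the third, use Proposition 4 with $Y=2\rho$, together with $2\operatorname{Tr}(D\rho_P)/m=1/F_P(0)$. ∎

An upper bound on the gap comes from complete positivity.

**Lemma 6.** *Suppose $b(H)\le b_0$, $k\ge1$, and zero is a simple eigenvalue. Let $\Delta$ be the gap. For $t\ge1$,*

$$|\operatorname{Tr}e^{-tA}|^2\le1+Ck^2e^{-(t-1/2)\Delta}.\tag{3.7}$$

*If also $b(H_1)\le b_0$, then for every $t>0$,*

$$|\operatorname{Tr}e^{-tA}-\operatorname{Tr}e^{-t(D+iH_1)}|\le C_t\,k\,b(H-H_1).\tag{3.8}$$

*Proof.* The Dyson expansion writes $e^{t\mathcal L}$ as $X\mapsto e^{-tA}Xe^{-tA^\dagger}$ plus a completely positive map. Such maps have nonnegative trace, so $|\operatorname{Tr}e^{-tA}|^2\le\sum_\alpha e^{t\operatorname{Re}\lambda_\alpha}$, summed over the eigenvalues of $\mathcal L$.

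Let $\iota$ be the map $Z\mapsto X$ from the $\flat$-norm to the $\sharp$-norm. By (3.2) and Lemma 3, $(2-\mathcal L)^{-1}=\iota\,\mathcal G\,\iota^*$ with $\|\mathcal G\|\le C$. The fourth powers of the singular values of $\iota$ sum to at most

$$C\Big(1+\sum_{j,l}(\Lambda_j+\Lambda_l)^{-2}\Big)\le Ck^2 .$$

Schur's inequality gives $\sum_\alpha|2-\lambda_\alpha|^{-2}\le Ck^2$. By the last claim of Lemma 3, $\sum_\alpha e^{\operatorname{Re}\lambda_\alpha/2}\le Ck^2$. This proves (3.7).

For $|\arg(z-1)|\le3\pi/4$, write

$$(z+A)^{-1}=\Lambda^{-1/2}\big(1+(z-1)\Lambda^{-1}+i\hat H\big)^{-1}\Lambda^{-1/2}.$$

The middle factor is uniformly bounded. Replacing $H$ by $H_1$ therefore changes the resolvent by at most $Ck\,b(H-H_1)$ in trace norm. Integrating against $e^{tz}$ along the boundary of this sector gives (3.8). ∎

## 4 Random matrix estimates

We now return to (1.1) and work in the eigenbasis of $W^\dagger W$. By unitary invariance,

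$$W=U\operatorname{diag}(\sqrt{x_j}),$$

the Hamiltonian becomes $V^\dagger HV$, and $U$, $V$ and $(x_j)$ are independent, with $U$ and $V$ Haar distributed. The generator $\mathcal L/\varepsilon$ has the form of Section 3, with

$$D=\operatorname{diag}(d_j),\qquad d_j=x_j/\varepsilon^4,\qquad\tilde H=V^\dagger HV/\varepsilon .$$

We take $P=\mathbf 1\{D\le K^2\}$ and $H_P=P\tilde HP$.

To make $b$ small, we apply Section 3 to $D/M$ and $\tilde H/M$, where $M$ is a large fixed power of four. The symbols $\Lambda$, $k$, $b$ and $\delta$ refer to this rescaled pair. We read the conclusions back in the units of $\mathcal L/\varepsilon$, so constants may depend on $M$, but never on $K$.

### 4.1 The hard edge and compressions of the Hamiltonian

**Lemma 7.** *Let $q(\eta)=N^{-1}\sum_j\eta/(x_j+\eta^2)$. For all $\eta>0$, $\mathbb E\,\#\{j:x_j\le\eta^2\}\le2N\eta$. If $\eta\to0$ and $N\eta\to\infty$, then in probability*

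$$q(\eta)\to1,\qquad(N\eta)^{-1}\#\{j:x_j\le y^2\eta^2\}\to2y/\pi\quad(y>0).$$

*Proof.* Gaussian integration by parts in $\mathbb E\operatorname{Tr}W(W^\dagger W+\eta^2)^{-1}W^\dagger$ gives $1-\eta\,\mathbb Eq=\mathbb Eq^2$. Hence $\mathbb Eq\le1$, which implies the counting bound.

For a determinantal projection process, $\operatorname{Var}\sum_j\psi(x_j)\le\mathbb E\sum_j\psi(x_j)^2$. Taking $\psi(x)=\eta^2/(x+\eta^2)$ gives $\operatorname{Var}q\le1/(N\eta)$, so $q\to1$. Applied at $y\eta$, this says that the Stieltjes transform of $(N\eta)^{-1}\sum_j\delta_{x_j/\eta^2}$ at $-y^2$ tends to

$$\frac1y=\int_0^\infty\frac{dx}{y^2+\pi^2x^2/4}.$$

The last claim follows from the continuity theorem for Stieltjes transforms. ∎

The next lemma is the source of universality. Put $h=\|H\|$, and let $H_m$ be the upper left $m\times m$ corner of $V^\dagger HV$.

**Lemma 8.** *(i) $\mathbb E\|H_m\|\le C\big(\sqrt{m/N}+hm/N\big)$.*

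*(ii) If $m$ is fixed and $h^2/N\to0$, then $\sqrt N H_m$ converges in law to a GUE matrix with entries of unit variance.*

*(iii) If $m\to\infty$ and $mh^2/N\to0$, then $\sqrt{N/m}\,H_m$ converges strongly, in probability, to a standard semicircular element.*

*Proof.* Let $h_i$ be the eigenvalues of $H$. For a fixed unit vector $v$, $\langle v,H_mv\rangle$ has the law of $\sum_ih_i(|g_i|^2-1)/\sum_i|g_i|^2$, with standard complex Gaussians $g_i$. Bernstein's inequality and a net of size $9^{2m}$ give

$$\mathbb P\Big(\|H_m\|>C\big(\sqrt{s/N}+hs/N\big)\Big)\le Ce^{-s}\qquad(s\ge m).$$

For $s\ge cN$ this is trivial, since $\|H_m\|\le h$. Integration proves (i).

For (ii) and (iii), represent $H_m$ as $(G^\dagger G)^{-1/2}G^\dagger HG\,(G^\dagger G)^{-1/2}$, with $G$ a standard complex Gaussian $N\times m$ matrix. Since $G^\dagger G/N\to\mathbb 1$ in norm, it suffices to treat $G^\dagger HG$. Part (ii) is then Lyapunov's central limit theorem.

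For (iii), let $\zeta$ be the long cycle in $S_r$ and let $\#$ count cycles. Wick's formula gives

$$\mathbb E\operatorname{Tr}(G^\dagger HG)^r=\sum_{\sigma\in S_r}m^{\#(\zeta\sigma^{-1})}\prod_{\text{cycles }c\text{ of }\sigma}\operatorname{Tr}H^{|c|}.\tag{4.1}$$

Permutations with fixed points contribute nothing. We have $|\operatorname{Tr}H^j|\le Nh^{j-2}$ and $\#(\zeta\sigma^{-1})\le r+1-\#\sigma$. After division by $m(Nm)^{r/2}$, a term is therefore at most $(mh^2/N)^{r/2-\#\sigma}$. Only noncrossing pairings survive. The same expansion for two traces shows that the variance vanishes, so the spectral distribution converges to the semicircle.

For the norm, let $N'=\lceil N/h^2\rceil\gg m$, and let $G'$ be standard Gaussian of size $N'\times m$. The moments of $G'^\dagger G'-N'$ are given by (4.1), without fixed points and with every trace replaced by $N'$. Since $|\operatorname{Tr}H^j|\le N'h^j$ for $j\ge2$, we have for even $r$

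$$\mathbb E\|G^\dagger HG\|^r\le m\,h^r\,\mathbb E\|G'^\dagger G'-N'\|^r .$$

By the bidiagonal model, the singular values of $G'$ lie within $(1+o(1))\sqrt m+\xi$ of $\sqrt{N'}$, where $\|\xi\|_{L^r}\le C\sqrt{r+\log m}$. Taking $r\approx\sqrt m$ and using Markov's inequality gives $\|G^\dagger HG\|\le(2+o(1))\sqrt{Nm}$ in probability. ∎

### 4.2 Hypotheses of the reduction

**Proposition 9.** *Assume (1.2) and $\liminf n>0$. There is an absolute constant $\kappa$ with the following property. For every $\theta>0$ there are $M$ and events $\mathcal E_N$, of probability at least $1-\theta$ for large $N$, on which (3.4) holds and*

$$b(\tilde H)\le b_0/2,\qquad\tfrac12\le\frac k{n\sqrt M}\le2,\qquad k\ge24,\qquad\operatorname{Tr}e^{-D/M}\ge k/6 .$$

*Moreover, for every $\theta'>0$,*

$$\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb P\big(\mathcal E_N\cap\{\delta>\theta'\}\big)=0 .$$

*Proof.* Put $\eta=\varepsilon^2\sqrt M$, so that $\Lambda_j=1+x_j/\eta^2$ and $N\eta=n\sqrt M$. The bounds on $k$ and $\operatorname{Tr}e^{-D/M}$ follow from Lemma 7 once $M$ is large. We may assume $\|W\|\le3$.

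*Mixing.* Write $W=(B_1+iB_2)/\sqrt2$ with independent GUE matrices. Let $\psi$ be the semicircle distribution function. Then $e^{2\pi i\psi(B_a)}$ can be coupled within $o(1)$ in norm to independent Haar unitaries: keep the eigenvectors, and use the equidistribution of the eigenangles. Lipschitz functions increase Hilbert–Schmidt norms of commutators by at most their Lipschitz constant. By [12], with probability tending to one, all traceless $Z$ satisfy

$$c\|Z\|_2\le\|[W,Z]\|_2+\|[W^\dagger,Z]\|_2\le C\big(\|[U,Z]\|_2+\|[\sqrt x,Z]\|_2\big),$$

where $\sqrt x=\operatorname{diag}(\sqrt{x_j})$. The multiplier $1-\mathcal S$ is at least $c(x_j-x_l)^2\ge c(\sqrt{x_j}-\sqrt{x_l})^4$. Hölder's inequality gives

$$\|[\sqrt x,Z]\|_2\le C\|Z-\mathcal SZ\|_2^{1/4}\|Z\|_2^{3/4},$$

and Young's inequality gives (3.4).

*The Hamiltonian.* Let $P_i=\mathbf 1\{x_j\le4^i\eta^2\}$ for $i\ge0$, and $P_{-1}=0$. The expected rank of $P_i$ is at most $2^{i+1}N\eta$. On the range of $P_i-P_{i-1}$ we have $\Lambda^{-1/2}\le2^{1-i}$. By Lemma 8(i),

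$$\mathbb E\|P_i\hat HP_i-P_{i-1}\hat HP_{i-1}\|\le\frac{C2^{-i}}{\varepsilon M}\big(\sqrt{2^i\eta}+h2^i\eta\big)\le C\big(2^{-i/2}M^{-3/4}+h\varepsilon\big).$$

Only $O(\log(1/\varepsilon))$ values of $i$ occur, and $h\varepsilon\log(1/\varepsilon)\to0$ by (1.2). Summing bounds the mean of $\|\hat H\|$ by $CM^{-3/4}+o(1)$, and that of $\|\hat H-P\hat HP\|$ by $CK^{-1/2}+o(1)$.

Each entry of $V^\dagger HV$ has second moment at most $2/N$. Conditionally on $(x_j)$, therefore,

$$\mathbb E\,k^{-1}\|\hat H\|_2^2\le\frac{2k}{nM^2},\qquad\mathbb E\,k^{-1}\|\hat H-P\hat HP\|_2^2\le\frac{4\operatorname{Tr}P^\perp\Lambda^{-1}}{nM^2}.$$

The dyadic counting bound gives $\mathbb E\operatorname{Tr}P^\perp\Lambda^{-1}\le CnM/K$, and clearly $\|P^\perp\Lambda^{-1}\|\le M/K^2$. Markov's inequality proves the claims about $b(\tilde H)$ and $\delta_1$.

*Returns.* We show that $\delta_2\to0$ in probability for fixed $K$. Let $T=\mathcal{ST}$ on traceless matrices. Since $\|T\|\le1$ and $\operatorname{Re}(1-T)\ge c$, the series

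$$(1-T)^{-1}=\tfrac12\sum_{j\ge0}\Big(\frac{1+T}2\Big)^j$$

converges at a uniform geometric rate. So it suffices to treat $T^rE$ for each fixed $r\ge1$. The identity

$$\mathcal SZ=\int_{\mathbb R}\Lambda^{it}Z\Lambda^{-it}\,\frac{dt}{\cosh\pi t}$$

shows that $T^rE$ is an average of $w_rEw_r^\dagger$, where $w_j=\Theta_jU\cdots\Theta_1U$ and $\Theta_j=\Lambda^{it_j}$. It remains to show that $\mathbb E\|Pw_rP\|\to0$ for fixed $t_1,\dots,t_r$.

Condition on $(x_j)$, and note that $m/N\to0$. Let $\mathcal V_j$ be the span of the ranges of $P,w_1P,\dots,w_jP$, with $\mathcal V_{-1}=0$. It is determined by the restriction of $U$ to $\mathcal V_{j-1}$. We claim that the projection of $w_jP$ onto $\mathcal V_{j-1}$ tends to zero in norm. This is trivial for $j=0$.

Given $U$ on $\mathcal V_{j-1}$, the image of $\mathcal V_j\ominus\mathcal V_{j-1}$ is a uniformly distributed subspace of $(U\mathcal V_{j-1})^\perp$. Its dimension and that of $\Theta_{j+1}^\dagger\mathcal V_j$ are $o(N)$, so these two subspaces are asymptotically orthogonal in operator norm. By the induction hypothesis, $w_jP$ maps into $\mathcal V_j\ominus\mathcal V_{j-1}$ up to $o(1)$. This proves the claim for $j+1$. ∎

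## 5 The Zeno regime

In this section $n\to\infty$. We first solve the reset model, letting $N\to\infty$ and then $K\to\infty$.

### 5.1 Green's functions of the reset model

Fix $K$. By Lemma 7, $m/n\to2K/\pi$ and $d_j=(\pi j/2n)^2+o(1)$ uniformly for $j\le m$. The matrix $H_P$ is unitarily invariant given $D$. Lemma 8(iii) and [13], applied along subsequences, show that $(D_P,H_P)$ converges strongly in probability to a free pair $(d,s)$.

We normalize the trace as $\tau=\lim n^{-1}\operatorname{Tr}$. Then $d(x)=\pi^2x^2/4$ on $[0,2K/\pi]$ with Lebesgue measure, and $s$ is semicircular with variance $2K/\pi$. We use the standard realization $s=\ell+\ell^\dagger$ on the Fock space over $L^2[0,2K/\pi]$ [16]. There $\ell^\dagger\psi(d)\ell=\tau(\psi(d))$, the operator $\ell^\dagger$ annihilates $L^2[0,2K/\pi]$, and $\tau$ is the expectation in the constant function $1$.

For $w,w'\notin(-\infty,0]$, put

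$$g_K(w)=\tau\big[(w+d)^{-1}\big],\qquad\beta_K(w,w')=\tau\big[(w+d)^{-1}(w'+d)^{-1}\big].$$

With $u=\sqrt w$ and $u'=\sqrt{w'}$, their limits as $K\to\infty$ are

$$g_\infty=\frac1u,\qquad\beta_\infty=\frac1{uu'(u+u')} .$$

Let $\Omega=\{w:\beta_\infty(w,\bar w)<1\}=\{w:2|u|^2\operatorname{Re}u>1\}$, and write $A_K=d+is$. For $w\in\Omega$, $z=w-g_K(w)$ and $\mathsf g=(w+d)^{-1}$, we have

$$z+A_K=(1+i\ell^\dagger\mathsf g)\,(w+d)\,(1+i\mathsf g\ell).$$

Both $\|\mathsf g\ell\|^2$ and $\|\ell^\dagger\mathsf g\|^2$ equal $\beta_K(w,\bar w)<1$, so $z+A_K$ is invertible. Its inverse sends the constant function to the orthogonal series $\sum_j(-i\mathsf g\ell)^j\mathsf g1$. Hence, with $z'=w'-g_K(w')$,

$$\|(z+A_K)^{-1}\|\le\frac{\|\mathsf g\|}{\big(1-\sqrt{\beta_K(w,\bar w)}\big)^2},\qquad\tau\big[(z+A_K)^{-1}\big]=g_K(w),\tag{5.1}$$

$$\tau\big[(z+A_K)^{-1}(z'+A_K^\dagger)^{-1}\big]=\frac{\beta_K(w,w')}{1-\beta_K(w,w')}.\tag{5.2}$$

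Put $u_0=2^{-1/3}$ and $\Delta_0=2u_0^2=2^{1/3}$. The map $w\mapsto w-g_K(w)$ is injective on $\Omega$, because its difference quotient is $1+\beta_K(w,w')$. For $K=\infty$ it reads

$$z=u^2-1/u .$$

It sends infinity to infinity, and on $\partial\Omega$ we have $\operatorname{Re}z=-|u|^2\le-u_0^2$. Its image therefore contains the half-plane $\operatorname{Re}z>-u_0^2$. We denote the inverse by $u(z)$.

Fix $0<a<\Delta_0$ and a large $z_0$. Let $\Sigma$ be the boundary, oriented upward, of

$$\mathcal D=\{\operatorname{Re}z\ge-a/2\}\cup\{|z|\ge z_0,\ |\arg z|\le3\pi/4\}.$$

For all large $K$, every $z\in\mathcal D$ has a preimage $w_K(z)\in\Omega$, and $w_K(z)\to u(z)^2$. For $|z|\ge z_0$ this holds because $w\mapsto z+g_K(w)$ contracts the unit disk about $z$. On the remaining compact set it follows from Rouché's theorem.

On $\mathcal D$, uniformly in large $K$, the norm in (5.1) is $O((1+|z|)^{-1})$, and (5.2) at $z'=\bar z$ is $O((1+|z|)^{-3/2})$. Now use

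$$e^{-tA_K}=\frac1{2\pi i}\int_\Sigma e^{tz}(z+A_K)^{-1}dz,\qquad\|e^{-tA_K}\|\le1,$$

together with strong convergence and dominated convergence. We obtain the following.

**Lemma 10.** *For every $0<a<\Delta_0$ there is $B$ such that, for all large $K$, with probability tending to one, $\|e^{-tA_P}\|\le Be^{-at/2}$ for all $t\ge0$. As $N\to\infty$ and then $K\to\infty$, in probability,*

$$\frac1n\operatorname{Tr}e^{-tA_P}\to\varphi(t)=\frac1{2\pi i}\int_\Sigma\frac{e^{tz}}{u(z)}\,dz,\qquad\frac1nF_P(\lambda)\to F(\lambda)=\int_0^\infty e^{-\lambda t}S(t)\,dt .$$

*The second limit is locally uniform in $\operatorname{Re}\lambda>-\Delta_0$. With $u=u(z)$ and $u'=u(z')$,*

$$S(t)=\frac1{(2\pi i)^2}\int_\Sigma\int_\Sigma\frac{e^{t(z+z')}}{uu'(u+u')-1}\,dz\,dz',\qquad0\le S(t)\le C(1+t^{-1/2})e^{-at}.$$

### 5.2 Absence of isolated modes

A zero of $F$ would produce an eigenvalue invisible to the no-jump evolution. A positivity identity rules this out.

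**Lemma 11.** *The function $F$ has no zero in $\operatorname{Re}\lambda>-\Delta_0$, and $F(0)=I$.*

*Proof.* From $z=u^2-1/u$ one checks that

$$\frac{z+z'+\Delta_0}{uu'(u+u')-1}=\frac1u+\frac1{u'}-2Q,\qquad Q=\frac{uu'-u_0^2}{uu'(u+u')-1}.$$

Terms that depend on only one variable integrate to zero. Hence

$$S'(t)+\Delta_0S(t)=-\frac2{(2\pi i)^2}\int_\Sigma\int_\Sigma e^{t(z+z')}Q\,dz\,dz'.\tag{5.3}$$

Put $v=u_0/u$ and $v'=u_0/u'$, which lie in the open unit disk. Then

$$Q=\frac{2u_0^2\,vv'}{(1+v)(1+v')\,(1-Q_1)},\qquad Q_1=\frac1{(1+v)(1+v')}\Big[1+\frac{vv'(1-v)(1-v')}{1-vv'}\Big].$$

Expanding $(1-vv')^{-1}$ shows that $Q_1$ is a positive semidefinite kernel in $(v,\overline{v'})$. On the diagonal $v'=\bar v$, we have $Q>0$ by the definition of $\Omega$, so $Q_1<1$. Thus $\sum_jQ_1^j$ converges, and $Q$ is positive semidefinite by Schur's product theorem.

Since $\Sigma$ is symmetric under conjugation, the right side of (5.3) is nonpositive. So $e^{\Delta_0t}S(t)$ is nonincreasing. For $\operatorname{Re}\lambda>-\Delta_0$, the function $e^{-t\operatorname{Re}\lambda}S(t)$ is integrable and strictly decreasing wherever it is positive. It is not identically zero, by the computation below. Its integral is therefore positive, and so is its sine transform at every positive frequency. Thus $F(\lambda)\ne0$.

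By Plancherel's theorem and (5.2),

$$F(0)=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{2|u|^2\operatorname{Re}u-1},\qquad u=u(i\omega).$$

Write $u=re^{i\phi}$ with $|\phi|<\pi/4$. Then $r^3=\cos\phi/\cos2\phi$ and $\omega=\sin3\phi/(r\cos2\phi)$, and the integrand equals $\cos2\phi$. Integrating by parts and putting $y=\tan^2\phi$ gives

$$F(0)=\frac2\pi\int_0^1\frac{y^{1/2}(3-y)}{(1-y)^{2/3}(1+y)^{8/3}}\,dy=\frac2\pi\int_0^1\frac{y^{1/2}(3-7y+5y^2-y^3)}{(1-y^2)^{8/3}}\,dy .$$

Integrate term by term, continuing analytically in the exponent of $1-y^2$. This yields

$$\pi F(0)=3\mathrm B(\tfrac34,-\tfrac53)-7\mathrm B(\tfrac54,-\tfrac53)+5\mathrm B(\tfrac74,-\tfrac53)-\mathrm B(\tfrac94,-\tfrac53).$$

The beta recursions reduce the right side to $\pi I$. ∎

### 5.3 Proof of Theorem 1

Fix $\theta>0$ and take $M$ from Proposition 9. On $\mathcal E_N$, $k$ is comparable to $n$. Lemmas 10 and 11 verify the hypotheses of Proposition 5 for any $a<\Delta_0$, with constants independent of $K$. This proves that zero is simple. It also proves the lower bound in (c), since $\varepsilon\Delta_0=(4/\gamma)^{1/3}$.

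*Steady-state.* For fixed large $K$, the matrix $R_0P$ is a norm limit of polynomials in $(D_P,H_P)$, uniformly in $N$ with high probability. So the rescaled ordered eigenvalues of $\rho_P$ converge in $L^1$ and $L^2$ to a deterministic density $f_K$, which depends only on $K$.

By Proposition 5 and Mirsky's inequality, the rescaled eigenvalues of $\rho$ are within $O(\delta)$ of those of $\rho_P$ in both norms. By Proposition 9, $(f_K)$ is therefore Cauchy, and its limit $f$ has the property stated in (a).

*Jump rate.* We have $J=2\varepsilon\operatorname{Tr}(D\rho)$. Proposition 5 gives $J=(1+O(\delta))\,\varepsilon N/F_P(0)$. Since $N/n=\varepsilon^{-2}$, Lemmas 10 and 11 give $\varepsilon J\to1/I$.

*Upper bound on the gap.* Let $A=D+i\tilde H$. Apply (3.8) with $H_1=H_P$, and use $\operatorname{Tr}P^\perp e^{-tD}\le C_t\operatorname{Tr}P^\perp\Lambda^{-1}$. With Lemma 10, this gives $n^{-1}\operatorname{Tr}e^{-tA}\to\varphi(t)$ in probability for each $t>0$.

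Suppose that $\Delta/\varepsilon\ge2a'$ with probability bounded below along a subsequence, where $a'>\frac32u_0^2$. Choose $\theta$ smaller than that probability. Then (3.7) implies $|\varphi(t)|\le Ce^{-a't}$ for $t\ge1$. So the Laplace transform of $\varphi$, which is $1/u(z)$, extends to a holomorphic function $\Psi$ on $\operatorname{Re}z>-a'$.

We have $\Psi(u^2-1/u)=1/u$ for real $u>u_0$. This identity continues along the arc $u=u_0e^{i\phi}$, $0\le\phi\le\pi/3$, because there

$$\operatorname{Re}(u^2-1/u)=u_0^2(\cos2\phi-2\cos\phi)\ge-\tfrac32u_0^2 .$$

At the end of the arc, $2u+u^{-2}=0$. The derivative of the left side of the identity vanishes there, while that of the right side does not. This contradiction gives $\Delta/\varepsilon\le3u_0^2+o(1)=\frac32\Delta_0+o(1)$.

*Traceless jump operators.* Let $t_W=\operatorname{Tr}W/N$, which is $O(1/N)$ in probability. Replacing $W$ by $W-t_W$ in (1.1) is the same as adding

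$$H_W=\tfrac{i\gamma}2\big(t_WW^\dagger-\bar t_WW\big)$$

to the Hamiltonian. Since $\|W\Lambda^{-1/2}\|\le\eta$, the rescaled $H_W$ has $b\le4|t_W|/\eta=O(1/n)$. We absorb it into $H'$, and the proof is unchanged. Using $W-t_W$ in the definition of $J$ changes $\sqrt J$ by at most $\sqrt\gamma\,|t_W|=o(\gamma^{1/6})$. ∎

## 6 The crossover

We now prove Theorem 2, so $n\to\nu$. For fixed $K$, [14] and Lemma 8(ii) show that $(D_P,H_P)$ converges in law to the finite pair defining $\mathcal L_\nu^{(K)}$. Fix $\theta>0$ and take $M$ from Proposition 9. Choose $d_*>0$ such that $d_1\ge d_*$ with probability at least $1-\theta$ for large $N$.

*Stability of the reset model.* On this event, $\|e^{-tA_P}\|\le e^{-td_*}$ and

$$\frac d{dt}\|e^{-tA_P}\|_2^2=-2\operatorname{Tr}\big(D_Pe^{-tA_P}e^{-tA_P^\dagger}\big)\le-2d_*\|e^{-tA_P}\|_2^2 .$$

The sine-transform argument of Lemma 11 shows that $F_P$ has no zero in $\operatorname{Re}\lambda>-2d_*$. So Proposition 5 applies with $a=2d_*$ and $B=1$.

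*Existence of the limit.* For $K<K'$, apply Propositions 4 and 5 with $\mathcal L_\nu^{(K')}$ as the full generator and $\mathcal L_\nu^{(K)}$ as its truncation. Here $\delta_2=0$, because a reset annihilates traceless matrices. The bounds on $b$ and $\delta_1$ pass to the limit from Proposition 9, uniformly in $K'$.

Use the matrix units, normalized in $\|\cdot\|_\sharp$, to identify all the spaces with subspaces of $\ell^2(\mathbb N^2)$. Outside an event of probability $O(\theta)$, the resolvents $(2M-\mathcal L_\nu^{(K)})^{-1}$ are then Cauchy in operator norm, and the steady-states are Cauchy in trace norm, both in probability. The limiting resolvent is compact. Nonzero eigenvalues of compact operators, with their algebraic multiplicities, are continuous in operator norm. Since $\theta$ is arbitrary, this defines $\sigma_\nu$ and $\rho_\nu$.

*Convergence.* By Propositions 4, 5 and 9, the resolvent and the steady-state of $\mathcal L/\varepsilon$ are approximated in the same norms by those of $\mathcal L_P$. The error vanishes in probability as $N\to\infty$ and then $K\to\infty$, outside an event of probability $O(\theta)$. For fixed $K$, the approximants converge in law. The spectrum and the steady-state eigenvalues therefore converge in law as stated.

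*The gap.* Proposition 5 shows that zero is simple and that $\Delta/\varepsilon\ge d_*$, outside an event of probability $O(\theta)$. For an upper bound, (3.8) with $H_1=0$ gives

$$|\operatorname{Tr}e^{-A/M}|\ge k/6-Cb_0k\ge k/12\ge2 .$$

Then (3.7) bounds $\Delta/\varepsilon$ by $CM\log k$. Thus the gap is tight in $(0,\infty)$. By Lemma 3, eigenvalues with bounded real part lie in a bounded set. Vague convergence of the spectrum therefore implies convergence of the gap. ∎

## 7 Conclusions

### 7.1 Summary

With one strong Ginibre decay channel, and under (1.2), the slow dynamics takes place on a subspace of dimension of order $N\gamma^{-2/3}$. Jumps act on this subspace as resets, and the Hamiltonian acts on it as a GUE matrix. For $1\ll\gamma\ll N^{3/2}$, this determines the shape, purity and jump rate of the steady-state to leading order, and the gap within a factor $3/2$. At $\gamma\asymp N^{3/2}$ the subspace has bounded dimension, and these structures have universal random limits.

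### 7.2 Open questions and future work

We expect the lower bound in Theorem 1(c) to be sharp, but we have not proved it. That would require showing that the spectrum of the nonnormal operator $\mathcal L$ reaches the edge $-(4/\gamma)^{1/3}$. We also have no closed form for the density $f$. Real jump operators, and the traceless constraint in Theorem 2, are not treated here. The reduction of Section 3 is deterministic, so it may also apply to structured jump operators for which the mixing inequality and the bound on returns can be checked.
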